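# Sharp Limits of Unbiased Parameter Estimation with and without a Window Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic regressor extension and mixing (DREM) with annihilators makes the bias in a perturbed linear regression vanish as a window width $T$ grows. It requires two rank conditions and independence of half of the regressor elements from the perturbation. This paper determines how far that result can be improved for bounded stationary signals, with independence read as the absence of common frequencies. Violation of independence is measured by a spectral overlap $\rho$. The least asymptotic error that a law with a parameter $T$ can guarantee is exactly $\rho/\sigma$, where $\sigma$ is an explicit functional of the regressor spectrum. One independent element can suffice, even if it is uncorrelated with all the others. For laws that have no parameter $T$ and are unbiased on generic periodic data, a second functional $\kappa\le\sigma$ takes over. Such a law can be unbiased at a given spectrum if and only if $\kappa>0$, and its optimal error is exactly $\rho/\kappa$ when the independent elements come from one source. An explicit example has $\sigma=1$ and any prescribed $\kappa\in[0,1]$. On this example, the second lower bound also holds for generically unbiased laws with finite memory.

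## 1. Introduction

Many adaptive controllers and observers rest on online estimation of the parameters of the regression

$$z(t)=\varphi^\top(t)\theta+w(t),\qquad t\ge0,\tag{1}$$

in which $z(t)\in\mathbb R$ and $\varphi(t)\in\mathbb R^n$ are measured, $\theta\in\mathbb R^n$ is unknown, and $w$ is a bounded perturbation. DREM (Aranovskiy et al., 2017) splits (1) into scalar equations, but its estimates are in general biased when $w$ is correlated with $\varphi$.

In Glushchenko and Lastochkin (2024a), DREM is combined with bias-eliminated least squares. The resulting law has a sliding window of width $T$, and its error $\tilde\theta=\hat\theta-\theta$ obeys

$$\limsup_{t\to\infty}|\tilde\theta(t)|\le\varepsilon(T),\qquad\lim_{T\to\infty}\varepsilon(T)=0.\tag{2}$$

At least half of the elements of $\varphi$ must be known to be independent of $w$. In addition, an extended regressor must be persistently exciting (condition C1), and a matrix built from an annihilator must be nonsingular (condition C3). The relaxation of C1 and C3 is left there for future work. In Glushchenko and Lastochkin (2024b), a single independent element is asked for, but C3 is kept, and it cannot hold with fewer than half. In Glushchenko and Lastochkin (2026), all three requirements remain.

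Bias elimination is closely related to the instrumental variable method (Söderström and Stoica, 1983; Gilson and Van den Hof, 2001). Further filters of the independent elements give further instruments, but these help only if they are correlated with the rest of the regressor. Frequency-domain methods need other prior information. In Engle (1974), the usable band is known. In Guan et al. (2023), the coherence between regressor and perturbation is modelled. In Schur and Peters (2024), the perturbation is sparse in frequency.

Two questions therefore remain. Which regressors allow (2) at all? When can the two limits in (2) be replaced with plain convergence? They are answered here for stationary signals, with independence understood as the absence of common frequencies.

*i)* The best error attainable with two limits is $\rho/\sigma$. In particular, (2) can be guaranteed if and only if $\sigma>0$. This is strictly weaker than the existence of instruments obtained by linear filtering of the independent elements. A known positive lower bound on $\sigma$ gives exact convergence.

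*ii)* Among single-limit laws that are unbiased on generic periodic data, exact convergence can be guaranteed if and only if $\kappa>0$. With one source of independent elements, their best error is $\rho/\kappa$.

*iii)* The ratio $\sigma/\kappa$ takes every value in $[1,\infty]$ on an explicit family of persistently exciting regressors. On this family, generically unbiased finite-memory laws suffer the same loss.

All upper bounds are attained by one modification of DREM, with different rules for choosing $T$.

Several tools are borrowed. The overlap is the Hellinger affinity (Kakutani, 1948). The duality behind the mixing step and the two-point argument of Theorem 2 are standard in optimal recovery (Micchelli and Rivlin, 1977). Misleading an estimator stage by stage is a familiar device for ergodic processes (Ornstein and Weiss, 1990) and for showing that successive limits cannot be merged (Colbrook et al., 2024). A related impossibility, for learning independence from one record, is treated in Yao and Zhou (2026).

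## 2. Problem Statement

Below, $|\cdot|$ is the maximum norm, $\|\cdot\|$ is the Euclidean norm, $e_r$ is the $r$th unit vector, and $1/0=\infty$. Signals are bounded, measurable and zero for $t<0$.

A signal $x$ is *stationary* if

$$R_x(\tau)=\lim_{t\to\infty}\frac1t\int_0^t x(s+\tau)x^\top(s)\,ds$$

exists for all $\tau$ and is continuous. It is *uniformly stationary* if, for each $\tau$, the averages over $[t_1,t_1+t]$ converge to $R_x(\tau)$ uniformly in $t_1\ge0$. No rate of convergence is assumed.

By Bochner's theorem, $R_x(\tau)=\int e^{\mathrm i\omega\tau}dS_x(\omega)$ for a finite positive semidefinite matrix measure $S_x$, called the spectrum of $x$ (Wiener, 1930). Put $\mu_x=\operatorname{tr}S_x$. The *overlap* of two stationary signals is

$$\rho(x,y)=\int\sqrt{\frac{d\mu_x}{d\nu}\,\frac{d\mu_y}{d\nu}}\;d\nu,\tag{3}$$

where $\nu$ is any finite measure that dominates $\mu_x$ and $\mu_y$. It vanishes exactly when these measures are mutually singular, that is, when $x$ and $y$ have no common frequencies.

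Let $\psi=\mathcal L^\top\varphi\in\mathbb R^k$, $k\ge1$, consist of known elements of $\varphi$ that are meant to be independent of $w$. Exact independence means $\rho(\psi,w)=0$. With $F=dS_\varphi/d\mu_\varphi$, define

$$\sigma=\min_{|\delta|=1}\rho(\psi,\delta^\top\varphi)=\min_{|\delta|=1}\int\sqrt{\operatorname{tr}(\mathcal L^\top F\mathcal L)\;\delta^\top F\delta}\;d\mu_\varphi,\tag{4}$$

$$\kappa=\min_{|\delta|=1}\int\|\mathcal L^\top F\delta\|\,d\mu_\varphi.\tag{5}$$

Both integrals are seminorms in $\delta\in\mathbb R^n$, so the minima exist. The Cauchy–Schwarz inequality gives $\kappa\le\sigma$. The condition $\sigma>0$ says that every nonzero combination of regressor elements *shares frequencies* with $\psi$. The condition $\kappa>0$ says that every such combination is *correlated* with $\psi$ at some lag. If $\kappa=0$, instruments obtained by stable time-invariant filtering of $\psi$ cannot identify $\theta$, however many are used.

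A *law* is a family of arbitrary maps, indexed by $T\in\mathbb N$, that compute $\hat\theta_T(t)$ from the record of $(\varphi,z)$ on $[0,t]$. It is *$T$-free* if it does not depend on $T$. It has *finite memory* if, for each $T$, there is $\tau_T<\infty$ such that $\hat\theta_T(t)$, $t\ge\tau_T$, is a time-invariant function of the record on $[t-\tau_T,t]$. The residual error of a law is

$$\mathcal E=\limsup_{T\to\infty}\,\limsup_{t\to\infty}|\hat\theta_T(t)-\theta|.\tag{6}$$

Thus (2) means $\mathcal E=0$. For a $T$-free law it means $\hat\theta(t)\to\theta$.

The *gain* $\Gamma(S)$ of a law at a spectrum $S$ is the infimum of the constants $\Gamma$ such that

$$\mathcal E\le\Gamma\,\rho(\psi,w)$$

for all $\theta$ and all stationary $(\varphi,w)$ with $S_\varphi=S$. It is infinite if no such constant exists. The aim is to find the least possible gain.

## 3. Main Result

A law is constructed first, and it is then shown to be unimprovable.

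At the extension step, each signal $x$ is passed through a bank of sliding-window filters:

$$x^{[j]}(t)=\frac1T\int_{t-T}^te^{-\mathrm i\omega_js}x(s)\,ds,\qquad\omega_j=\frac{2\pi j}T,\quad|j|\le T^2.\tag{7}$$

Sums over $j$ run through this range unless stated otherwise. From (1), $Y_j=\Phi_j\theta+W_j$, where

$$\Phi_j=\frac1t\operatorname{Re}\int_0^t\varphi^{[j]}\varphi^{[j]*}ds,\qquad Y_j=\frac1t\operatorname{Re}\int_0^t\varphi^{[j]}\,\overline{z^{[j]}}\,ds,$$

and $W_j$ is defined like $Y_j$, with $w$ in place of $z$. The band powers and the empirical overlap are

$$p_j(x)=\frac1t\int_0^t\|x^{[j]}\|^2ds,\qquad\rho_{T,t}(x,y)=\sum_j\sqrt{p_j(x)\,p_j(y)}.$$

The scalar regressor is chosen as

$$\Delta_T(t)=\min_{|\delta|=1}\rho_{T,t}(\psi,\delta^\top\varphi)=\min_{|\delta|=1}\sum_j\sqrt{p_j(\psi)\;\delta^\top\Phi_j\delta}.\tag{8}$$

At the mixing step, the adjugate matrix is replaced with vectors $m_{rj}\in\mathbb R^n$ such that

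$$\sum_j\Phi_jm_{rj}=\Delta_T\,e_r,\qquad m_{rj}^\top\Phi_jm_{rj}\le p_j(\psi),\qquad r=1,\dots,n.\tag{9}$$

The inequality allows a band to be used only to the extent that $\psi$ is present in it.

Such vectors always exist. The set $\{\Phi_jm:\ m^\top\Phi_jm\le p_j(\psi)\}$ is a compact ellipsoid with support function $(p_j(\psi)\,\delta^\top\Phi_j\delta)^{1/2}$. By (8), the support function of the sum of these ellipsoids is at least $\Delta_T|\delta|\ge\delta^\top(\Delta_Te_r)$. Hence the sum contains $\Delta_Te_r$. Finding the vectors is a convex program, and the solution of least norm is taken.

With $\mathcal Y_r=\sum_jm_{rj}^\top Y_j$, one obtains the scalar equations

$$\mathcal Y_r=\Delta_T\theta_r+\sum_jm_{rj}^\top W_j.$$

The Cauchy–Schwarz inequality gives $|m_{rj}^\top W_j|\le(m_{rj}^\top\Phi_jm_{rj}\;p_j(w))^{1/2}$. Therefore the law

$$\hat\theta_T(t)=\mathcal Y(t)/\Delta_T(t)\qquad(\hat\theta_T=0\text{ if }\Delta_T=0)\tag{10}$$

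satisfies, whenever $\Delta_T(t)>0$,

$$|\hat\theta_T(t)-\theta|\le\rho_{T,t}(\psi,w)/\Delta_T(t).\tag{11}$$

**Theorem 1.** *Let $(\varphi,w)$ be stationary and $\rho=\rho(\psi,w)$.*

**S1)** *If $\sigma>0$, the law (10) has $\mathcal E\le\rho/\sigma$.*

**S2)** *Let $\sigma>\sigma_0>0$. Let $T(t)$ be the largest integer $T\le t$ with $\Delta_T(t)\ge\sigma_0$, or $1$ if there is none. Then $\limsup_{t\to\infty}|\hat\theta_{T(t)}(t)-\theta|\le\rho/\sigma_0$.*

**S3)** *If $\kappa>0$, the $T$-free law obtained from (10) by setting $T=\lceil\sqrt t\,\rceil$ has $\mathcal E\le\rho/\kappa$.*

**S4)** *If $\kappa>0$ and $(\varphi,w)$ is uniformly stationary, the finite-memory law that runs S3 on the last $T$ time units of the record has $\mathcal E\le\rho/\kappa$.*

*The proof is given in Appendix A.*

For $\rho=0$, S1 gives (2) and S2 gives exact convergence. The law in S1 uses finitely many filters and running averages. The laws in S2 and S3 reprocess a stored record, so their memory grows.

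Optimality is considered in two cases.

**Case 1) Arbitrary laws.**

**Theorem 2.** *For every law, every stationary $\varphi$ and every $\lambda>0$, there are $\theta$ and $w$ such that $(\varphi,w)$ is stationary, $\rho(\psi,w)=\lambda\sigma$ and $\mathcal E\ge\lambda$. Hence $\Gamma(S_\varphi)\ge1/\sigma$.*

*The proof is given in Appendix B.*

Together with S1, this shows that the least gain is exactly $1/\sigma$, and that (10) attains it at all spectra at once. So C1, C3 and the requirement of one half can be replaced with $\sigma>0$, and with nothing weaker.

**Case 2) Laws without the parameter $T$.** A lower bound here must exclude laws that rely on prior knowledge of the spectrum, as S2 does. It is enough to ask that the law work on generic periodic data.

A *rank condition* is an inequality

$$\Pi\big(\Phi_G(S_\varphi)\big)\ne0,\qquad\Phi_G(S)=\int G(\mathrm i\omega)\,dS(\omega)\,G^*(\mathrm i\omega),\tag{12}$$

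that holds for at least one stationary regressor. Here $G$ is a stable proper real rational matrix, and $\Pi$ is a homogeneous polynomial in the entries of $\Phi_G$, the correlation matrix of the filtered regressor.

A law is *generically unbiased* if there is a rank condition with the following property: $\mathcal E=0$ for every $\theta$ and every eventually periodic $(\varphi,w)$ that satisfies (12) and $\rho(\psi,w)=0$.

In the limit of long windows, C1 and C3 take the form (12) with

$$G=\begin{bmatrix}I_n\\H(s)I_n\end{bmatrix},\qquad\Pi(\Phi)=\det\Phi\cdot\det\big(\mathcal H^\top\operatorname{adj}\{\Phi\}\mathcal L_1\big).\tag{13}$$

Here $H$ is a stable scalar filter, and $\mathcal L_1$ selects the $2(n-k)$ dependent elements of the extended regressor. The annihilator $\mathcal H\in\mathbb R^{2n\times2(n-k)}$ satisfies $\mathcal H^\top\mathcal D=0$, where $\mathcal D=[I_n\ \ {-I_n}]^\top$. Thus $\operatorname{rank}\mathcal H\le n$, which is why C3 needs $2k\ge n$.

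**Proposition 1.** *Condition (12) with (13) implies $\kappa>0$, for any $H$ and $\mathcal H$. For every $k\ge1$, the laws in S3 and S4 are generically unbiased.*

*The proof is given in Appendix B.*

The main lower bound can now be stated.

**Theorem 3.** *Let a law be $T$-free and generically unbiased. Let $S$ be the spectrum of a stationary regressor, and assume one of the following:*

**A1)** *$\operatorname{rank}(\mathcal L^\top F\mathcal L)\le1$ almost everywhere;*

**A2)** *$\kappa=0$.*

*Then, for every $\theta$ and $\lambda>0$, there is a stationary $(\varphi,w)$ with*

$$S_\varphi=S,\qquad\rho(\psi,w)=\lambda\kappa,\qquad\limsup_{t\to\infty}|\tilde\theta(t)|\ge\lambda.$$

*Hence $\Gamma(S)\ge1/\kappa$.*

*The proof is given in Appendix C.*

Assumption A1 holds if $k=1$. It also holds if all elements of $\psi$ are filtered versions of one input, as in the linear-plant parameterization of Glushchenko and Lastochkin (2024a). In these cases S3 is optimal in its class, and removing $T$ multiplies the least gain by exactly $\sigma/\kappa$.

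Under A2, $k$ is arbitrary. If $\kappa=0<\sigma$, then (2) is achievable, but every generically unbiased $T$-free law makes arbitrarily large errors under exactly independent perturbations.

**Remark 1.** Glushchenko and Lastochkin (2024a) explain independence as the absence of common frequencies, but define it through vanishing correlations, as does their 2026 paper. For almost periodic signals, including multisines, $\rho(\psi,w)=0$ is equivalent to zero correlation at all lags. For such signals $F$ has rank one, so $\sigma=\kappa$. For broadband signals, $\rho(\psi,w)=0$ is the stronger assumption. The law (10) is not claimed to be unbiased when $w$ is merely uncorrelated with $\psi$.

## 4. Example

All quantities in this section are computed exactly. Let $n\ge2$, $c\in[0,1]$ and

$$u_r(t)=\sqrt2\cos\big(2\pi\sqrt2\,r\lfloor t\rfloor^2\big),\qquad r=1,\dots,n.$$

These signals are mutually uncorrelated and have the same continuous spectrum. Consider the regressor

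$$\begin{aligned}\varphi_1(t)&=\psi(t)=u_1(t),\\ \varphi_r(t)&=c\,u_1(t-r+1)+\sqrt{1-c^2}\,u_r(t)+\sin t,\qquad r=2,\dots,n,\end{aligned}\tag{14}$$

and denote its spectrum by $S_c$. It models broadband channels of which all but one pick up a periodic interference.

**Theorem 4.** *The regressor (14) is uniformly stationary and has $\sigma=1$, $\kappa=c$. Let a law be generically unbiased, and either $T$-free or of finite memory. Then, for every $\theta$ and $\lambda>0$, there is a uniformly stationary $(\varphi,w)$, with $\varphi$ persistently exciting, such that*

$$S_\varphi=S_c,\qquad\rho(\psi,w)=\lambda c,\qquad\mathcal E\ge\lambda.$$

*On the same signals, the law (10) has $\mathcal E\le\lambda c$. If $c=0$ and the given law is $T$-free, $w(t)$ can be chosen to tend to zero.*

*The proof is given in Appendix D.*

For $c>0$, statements S3 and S4 show that both lower bounds are sharp for uniformly stationary signals.

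The case $c=0$ shows how far the positive result reaches. Take (14) with $w(t)=\sin t$. Then $n-1$ of the $n$ elements are correlated with $w$, and the remaining one is uncorrelated with them at every lag. No filtering of $\psi$ yields enough instruments. Least squares is biased: for $n=2$ its limiting error is $[0\ \ 1/3]^\top$. Nevertheless, S2 with $\sigma_0=1/2$ converges exactly to $\theta$ for every $n$.

The same case shows the cost of exact unbiasedness. Every generically unbiased $T$-free law fails on some persistently exciting regressor with a *vanishing* perturbation, a problem that ordinary least squares solves.

## 5. Conclusion

For stationary signals, with independence measured by spectral overlap, the least gain of an estimation law is $1/\sigma$. It is attained by DREM with a filter bank and a convex mixing step. This replaces conditions C1 and C3 and the requirement of one half with a necessary and sufficient condition.

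For generically unbiased laws, the window parameter can be removed if and only if $\kappa>0$. With one source of independent elements, the least gain then becomes $1/\kappa$.

Two questions are not settled. With several sources, only the finiteness of the least $T$-free gain is characterized, not its value. The finite-memory lower bound is proved here for the family (14), not for every spectrum.

## Appendix A. Proof of Theorem 1

Lévy's continuity theorem is used in the following form. If the Fourier transforms of finite positive measures converge pointwise to that of a finite measure, then the integrals of every bounded continuous function converge. By polarization, the same holds for positive semidefinite matrix measures.

**Lemma 1.** *Let $x=(\psi,v)$ be stationary, with $v$ scalar. Let $V$ be the total variation, in the Euclidean norm, of the cross-spectrum $S_{\psi v}$.*

*(a) $\limsup\rho_{T,t}(\psi,v)\le\rho(\psi,v)$ as $T,t\to\infty$ in any manner.*

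*(b) $\lim_{T\to\infty}\lim_{t\to\infty}\rho_{T,t}(\psi,v)=\rho(\psi,v)$.*

*(c) $\liminf\rho_{T,t}(\psi,v)\ge V$ as $T\to\infty$ and $T/t\to0$.*

*If $x$ is uniformly stationary, (a) and (c) remain true when the record on $[0,t]$ is replaced with arbitrary segments of length $t$.*

*Proof.* Let $\check x$ be $x$ cut off outside $[0,t]$, let $X$ be its Fourier transform, and put $dS^t=XX^*d\omega/(2\pi t)$. Then

$$\int e^{\mathrm i\omega\tau}dS^t=\frac1t\int\check x(s+\tau)\check x^\top(s)\,ds\to R_x(\tau),$$

so $S^t\to S_x$ weakly. In the uniformly stationary case this holds along any segments of growing length. Nothing else about the records, apart from their common bound, is used below.

Up to a unimodular factor, (7) is a time-invariant filter with squared gain

$$g_j(\omega)=\Big|\frac1T\int_0^Te^{\mathrm i(\omega-\omega_j)s}ds\Big|^2.$$

The signal $\check x^{[j]}$ equals $x^{[j]}$ on $[0,t]$ and vanishes after $t+T$. Plancherel's theorem gives

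$$\Sigma_j:=\frac1t\int_0^tx^{[j]}x^{[j]*}ds=\int g_j\,dS^t-B_j,\qquad B_j=\frac1t\int_t^{t+T}\check x^{[j]}\check x^{[j]*}ds.\tag{A.1}$$

Here $B_j\succeq0$, and Bessel's inequality gives $\sum_j\operatorname{tr}B_j\le(T/t)\sup\|x\|^2$.

By Parseval's identity, $\sum_{j\in\mathbb Z}g_j\equiv1$. Since $g_j(\omega)\le4/(T(\omega-\omega_j))^2$, for every $d>0$

$$\sum_{j\in\mathbb Z:\ |\omega_j-\omega|\ge d}g_j(\omega)\le\frac8{T^2d^2}+\frac4{\pi Td}.$$

Hence, as $T\to\infty$, $\sum_{|j|\le T^2}g_j\to1$ pointwise. Also, for every bounded uniformly continuous $q$,

$$\sum_{j\in\mathbb Z}q(\omega_j)g_j\to q\quad\text{uniformly on }\mathbb R.\tag{A.2}$$

(a) Let $q$ also be positive and bounded away from zero. Then

$$2\rho_{T,t}(\psi,v)\le\sum_j\big(q(\omega_j)p_j(\psi)+p_j(v)/q(\omega_j)\big).$$

By (A.1), $B_j\succeq0$ and (A.2),

$$2\limsup\rho_{T,t}(\psi,v)\le\int q\,d\mu_\psi+\int q^{-1}d\mu_v.\tag{A.3}$$

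Let $\nu=\mu_\psi+\mu_v$, with densities $f_\psi,f_v\in[0,1]$. For $\eta>0$, the function $q_\eta=((f_v+\eta)/(f_\psi+\eta))^{1/2}$ takes values in a compact subinterval of $(0,\infty)$. It is an $L^1(\nu)$ limit of uniformly continuous functions with values in that interval, so (A.3) holds for $q_\eta$. The right-hand side is then at most $2\int((f_\psi+\eta)(f_v+\eta))^{1/2}d\nu$. Letting $\eta\to0$ proves (a).

(b) For fixed $T$, (A.1) gives $\Sigma_j\to\int g_j\,dS_x$, so the inner limit exists. By the Cauchy–Schwarz inequality, it is at least $\int(\sum_jg_j)\sqrt{f_\psi f_v}\,d\nu$. This tends to $\rho(\psi,v)$ by dominated convergence. The opposite inequality follows from (a).

(c) Let $q:\mathbb R\to\mathbb C^k$ be continuous and compactly supported, with $\|q\|\le1$. For large $T$, $q(\omega_j)=0$ whenever $|j|>T^2$. By the Cauchy–Schwarz inequality, (A.1) and (A.2),

$$\rho_{T,t}(\psi,v)\ge\Big|\sum_jq^*(\omega_j)(\Sigma_j)_{\psi v}\Big|\to\Big|\int q^*dS_{\psi v}\Big|.$$

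The supremum over such $q$ equals $V$. ∎

The functions $\delta\mapsto\rho_{T,t}(\psi,\delta^\top\varphi)$ are seminorms. By the Cauchy–Schwarz and Bessel inequalities, they are bounded by $\|\delta\|\sup\|\varphi\|^2$, so they have a common Lipschitz constant. Therefore (b) and (c), applied to $v=\delta^\top\varphi$, pass to the minimum over the compact set $|\delta|=1$:

$$\lim_{T\to\infty}\lim_{t\to\infty}\Delta_T(t)=\sigma,\qquad\liminf_{T\to\infty,\ T/t\to0}\Delta_T(t)\ge\kappa.\tag{A.4}$$

S1 follows from (11), the first relation in (A.4), and (b) with $v=w$. S3 follows from (11), the second relation, and (a). The same argument along arbitrary segments proves S4.

For S2, every sufficiently large fixed $T$ has $\lim_{t\to\infty}\Delta_T(t)>\sigma_0$, and so $T(t)\ge T$ for all large $t$. Thus $T(t)\to\infty$, and eventually $\Delta_{T(t)}(t)\ge\sigma_0$. Now (11) and (a) give the claim. ∎

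## Appendix B. Proofs of Theorem 2 and Proposition 1

*Theorem 2.* Let $\delta$ be $\lambda$ times a minimizer in (4). The two pairs $(\theta,w)=(\pm\delta,\mp\delta^\top\varphi)$ both have $\rho(\psi,w)=\lambda\sigma$, and both produce $z\equiv0$. The estimates coincide, so the two errors sum to at least $2\lambda$ for all $T$ and $t$. Since upper limits are subadditive, one pair has $\mathcal E\ge\lambda$. ∎

*Proposition 1.* Suppose that (12) holds with (13), and that $\kappa=0$. Then $\mathcal L^\top F\delta=0$ almost everywhere for some $\delta\ne0$. Put $\Phi=\Phi_G(S_\varphi)$. Since $G^*\mathcal D\delta=(1-\overline H)\delta$, the $2k$ entries of $\Phi\mathcal D\delta$ that correspond to independent elements vanish. So $\Phi\mathcal D\delta=\mathcal L_1y$ for some $y$, and

$$\mathcal H^\top\operatorname{adj}\{\Phi\}\mathcal L_1y=\det\Phi\cdot\mathcal H^\top\mathcal D\delta=0.$$

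Both determinants in (13) are nonzero. This gives $y=0$ and then $\delta=0$, a contradiction.

For the second claim, number the elements so that $\psi_1=\varphi_1$. Put $\zeta_r=(s+1)^{1-r}[\varphi_1]$, $r=1,\dots,n$. Nonsingularity of the mean of $\zeta\varphi^\top$ is a condition of the form (12), and it implies $\kappa>0$.

This condition holds for $\varphi=\zeta$ when $\varphi_1$ is a sum of $n$ sinusoids with distinct positive frequencies. Indeed, the mean is then a Gram matrix, and a nonzero polynomial of degree below $n$ in $(1+\mathrm i\omega)^{-1}$ cannot vanish at all these frequencies. Eventually periodic signals are uniformly stationary, so S3 and S4 give the claim. ∎

## Appendix C. Proof of Theorem 3

**Lemma 2.** *Let $x$ be stationary, and let $0<P_l\to\infty$. Let $C_l$ be a bounded sequence of matrices with $C_lR_xC_l^\top=R$ for all $l$. Then the concatenation of the segments $C_lx(s)$, $0\le s<P_l$, is stationary with correlation $R$. It is uniformly stationary if $x$ is. Adding a bounded signal that tends to zero changes neither conclusion.*

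*Proof.* Fix $\tau\ge0$ and $\eta>0$. There is $K$ such that the integral of $x(s+\tau)x^\top(s)$ over $[0,h]$ differs from $hR_x(\tau)$ by at most $\eta h+K$, for all $h\ge0$. In the uniform case this holds for every interval of length $h$.

For each $L$, only finitely many segments are shorter than $L$. Hence an interval of length $t$ meets $o(t)$ segments, uniformly in its position. The interval $[0,t]$ meets each of them in an initial part. Each junction changes the correlation integral by $O(\tau)$. The total deviation from $tR(\tau)$ is thus $O(\eta t)+o(t)$, and $\eta$ is arbitrary. A term that tends to zero contributes $o(t)$ uniformly. ∎

The next lemma is of a classical type (cf. Wiener, 1930; Bertrandias, 1966). A proof is included because boundedness is needed.

**Lemma 3.** *Every finite positive semidefinite $d\times d$ matrix measure $S$ with $S(-E)=\overline{S(E)}$ is the spectrum of a bounded real stationary signal.*

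*Proof.* The case $S=0$ is trivial. Otherwise normalize $\mu=\operatorname{tr}S$ to have mass one. Draw $\omega$ from $\mu$ and, independently, $r$ uniformly from $\{1,\dots,d\}$. Put $\xi=\sqrt d\,(dS/d\mu)^{1/2}(\omega)\,e_r$. Then $\|\xi\|\le\sqrt d$, and the mean of $\xi\xi^*e^{\mathrm i\omega\tau}$ is the real matrix $R(\tau)=\int e^{\mathrm i\omega\tau}dS$.

Choose a sequence $(\omega^l,\xi_l)$, with $\|\xi_l\|\le\sqrt d$, whose empirical distributions converge weakly to that of $(\omega,\xi)$. Almost every independent sample has this property. For $l=1,2,\dots$, concatenate the two segments

$$\sqrt2\operatorname{Re}\big(\xi_le^{\mathrm i\omega^ls}\big),\qquad\sqrt2\operatorname{Im}\big(\xi_le^{\mathrm i\omega^ls}\big),\qquad0\le s<l.$$

The $l$th pair has length $2l$ and contributes $2l\operatorname{Re}(\xi_l\xi_l^*e^{\mathrm i\omega^l\tau})+O(|\tau|)$ to the correlation integral. By summation by parts, convergence of arithmetic means implies convergence of the means with weights $l$ to the same limit. The last incomplete pair in $[0,t]$ has length $O(\sqrt t)$. So the correlation equals $R(\tau)$. ∎

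The central step is that a part of the regressor that is uncorrelated with $\psi$ can be moved off the frequencies of $\psi$ for arbitrarily long times, without any change in the limiting spectrum.

**Lemma 4.** *Let a law be $T$-free and generically unbiased. Let $a(t),b(t)\in\mathbb R^n$ be jointly stationary and uncorrelated at all lags, with $\mathcal L^\top b\equiv0$. Then, for any $\theta,\delta\in\mathbb R^n$, there is a stationary $(\varphi,w)$ with the same correlation as $(a+b,\ \delta^\top a)$, for which $\theta+\delta$ is a limit point of $\hat\theta(t)$ as $t\to\infty$. If $(a,b)$ is uniformly stationary, so is $(\varphi,w)$. If $\delta^\top a\equiv0$, then $w(t)\to0$.*

*Proof.* Let $\chi$ be a stationary regressor that satisfies the rank condition of the law. Let $\chi^P$ be the periodic extension of its restriction to $[0,P)$. As $P\to\infty$, $R_{\chi^P}\to R_\chi$ pointwise. Since $G(\mathrm i\omega)$ is bounded and continuous, $\Phi_G(S_{\chi^P})\to\Phi_G(S_\chi)$. So $\chi^P$ satisfies (12) for all $P\ge P_0$, with some $P_0>0$. Put $P_l=P_0+l$.

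Set $t_0=0$, and suppose that $(\varphi,w)$ is already defined on $[0,t_{l-1})$. For $t=t_{l-1}+hP_l+s$, where $h=0,1,\dots$ and $0\le s<P_l$, consider the trial continuation

$$\varphi(t)=a(s)+\eta_l\chi(s)+(-1)^hb(s),\qquad w(t)=\delta^\top\big(a(s)+\eta_l\chi(s)\big).\tag{C.1}$$

It is eventually periodic. Its matrix $\Phi_G$ is a quadratic polynomial in $\eta_l$ with leading coefficient $\Phi_G(S_{\chi^{P_l}})$. By homogeneity, $\Pi(\Phi_G)$ is a polynomial in $\eta_l$ with leading coefficient $\Pi(\Phi_G(S_{\chi^{P_l}}))\ne0$. Choose $\eta_l\in(0,1/l)$ that is not a root. Then the trial regressor satisfies (12).

The trial record has a second explanation:

$$z=\varphi^\top\theta+w=\varphi^\top(\theta+\delta)+w',\qquad w'=w-\delta^\top\varphi.$$

For $t\ge t_{l-1}$, (C.1) gives $w'(t)=-(-1)^h\delta^\top b(s)$. Together with $\mathcal L^\top b\equiv0$, this yields

$$w'(t+P_l)=-w'(t),\qquad\psi(t+P_l)=\psi(t).$$

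The spectrum of $w'$ therefore lies on odd multiples of $\pi/P_l$, and that of $\psi$ on even multiples. Hence $\rho(\psi,w')=0$. Since the law is generically unbiased, $\hat\theta(t)\to\theta+\delta$ on the trial record.

Choose $t_l'>t_{l-1}+1$ with $|\hat\theta(t_l')-\theta-\delta|<1/l$. Then choose $t_l>t_l'$ such that $t_l-t_{l-1}$ is a multiple of $P_l$. Keep (C.1) on $[t_{l-1},t_l)$ and pass to the next stage.

This defines bounded signals on $[0,\infty)$. By causality, later stages do not affect $\hat\theta(t_l')$, so $\hat\theta(t_l')\to\theta+\delta$.

The terms that contain $\eta_l$ tend to zero. Apart from them, $(\varphi,w)$ is a concatenation of initial segments of $(a\pm b,\ \delta^\top a)$, whose lengths tend to infinity. Both signs give the same correlation, because $a$ and $b$ are uncorrelated. Lemma 2 gives the claims on stationarity, and the last claim follows from (C.1). ∎

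To prove Theorem 3, let $Q(\omega)$ be the orthogonal projector onto the range of $F^{1/2}\mathcal L$. Put

$$F_a=F^{1/2}QF^{1/2}=F\mathcal LA^+\mathcal L^\top F,\qquad F_b=F-F_a,\qquad A=\mathcal L^\top F\mathcal L,$$

where $A^+$ is the pseudoinverse. Both matrices are positive semidefinite, $F_b\mathcal L=0$, and both inherit the symmetry $F(-\omega)=\overline{F(\omega)}$.

By Lemma 3, there is a stationary $(a,b)$ with spectrum $\operatorname{diag}(F_a,F_b)\,d\mu$, where $\mu=\operatorname{tr}S$. The elements $\mathcal L^\top b$ have zero power, so they can be replaced with zero without changing any correlation.

Let $\delta$ be $\lambda$ times a minimizer in (5). Lemma 4 provides signals with $S_\varphi=S$, $\limsup_{t\to\infty}|\tilde\theta(t)|\ge\lambda$ and

$$\rho(\psi,w)=\int\sqrt{\operatorname{tr}A\cdot y^*A^+y}\;d\mu,\qquad y=\mathcal L^\top F\delta.$$

The vector $y$ lies in the range of $A$. Under A1, $A$ has rank at most one, so $\operatorname{tr}A\cdot y^*A^+y=\|y\|^2$. Under A2, $y=0$ almost everywhere. In both cases $\rho(\psi,w)=\int\|y\|\,d\mu=\lambda\kappa$. ∎

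## Appendix D. Proof of Theorem 4

*The spectrum.* The following form of Weyl's theorem (Weyl, 1916) is used. If $\beta$ is irrational, the averages of $e^{2\pi\mathrm i(\beta l^2+\beta'l)}$ over $N$ consecutive integers $l$ tend to zero, uniformly in the starting point. The same is true for $\beta=0$ and $\beta'\notin\mathbb Z$.

For integers $l$ and $h$, the product $u_r(l+h)u_{r'}(l)$ is a sum of two cosines with phases $2\pi\sqrt2\,(r(l+h)^2\pm r'l^2)$. Its average is therefore $1$ if $r=r'$ and $h=0$, and $0$ otherwise. The integral of $\sin(s+\tau)$ over $[l,l+1]$ is a linear combination of $e^{\pm\mathrm il}$, so each $u_r$ is also uncorrelated with $\sin t$.

Thus $(u_1,\dots,u_n,\sin t)$ is uniformly stationary with uncorrelated components. Each $u_r$ has correlation $\max\{0,1-|\tau|\}$. Its spectral density $f$ satisfies

$$f(\omega)=\frac1{2\pi}\Big(\frac{\sin(\omega/2)}{\omega/2}\Big)^2,\qquad\sum_{l\in\mathbb Z}f(\omega+2\pi l)=\frac1{2\pi}.$$

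*The constants.* For $\delta\in\mathbb R^n$, put

$$D(\omega)=\delta_1+c\sum_{r\ge2}\delta_re^{-\mathrm i(r-1)\omega},\qquad M=\int|D|f\,d\omega=\frac1{2\pi}\int_0^{2\pi}|D|\,d\omega.$$

The integral in (5) equals $M$. Since $M$ bounds every Fourier coefficient of $D$,

$$M\ge\max\{|\delta_1|,\ c|\delta_2|,\dots,c|\delta_n|\}\ge c|\delta|.$$

The spectral lines at $\pm1$ do not contribute to the overlap with $\psi$. By Jensen's inequality,

$$\rho(\psi,\delta^\top\varphi)=\int\Big(|D|^2+(1-c^2)\sum_{r\ge2}\delta_r^2\Big)^{1/2}f\,d\omega\ge\Big(M^2+(1-c^2)\sum_{r\ge2}\delta_r^2\Big)^{1/2}\ge|\delta|.$$

Both bounds are equalities at $\delta=e_2$. Hence $\kappa=c$ and $\sigma=1$. As $\sigma>0$, the matrix $R_\varphi(0)$ is positive definite. So every uniformly stationary regressor with spectrum $S_c$ is persistently exciting.

*$T$-free laws.* Write (14) as $a+b$, where

$$a(t)=[\,u_1(t)\ \ c\,u_1(t-1)\ \ \cdots\ \ c\,u_1(t-n+1)\,]^\top.$$

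The pair $(a,b)$ is uniformly stationary and satisfies the assumptions of Lemma 4. Apply the lemma with $\delta=\lambda e_2$. The resulting $w$ has spectral density $\lambda^2c^2f$, so $\rho(\psi,w)=\lambda c$, while $\mathcal E\ge\lambda$. If $c=0$, then $\delta^\top a\equiv0$ and $w(t)\to0$.

*Finite-memory laws.* Define a $T$-free law by

$$\hat\theta^\circ(t)=\hat\theta_T(T+\tau_T),$$

where $T$ is the largest positive integer with $T+\tau_T\le t$. Set $\hat\theta^\circ=0$ if there is none. This $T$ tends to infinity with $t$.

On an eventually periodic record, for all large $T$, the piece on $[T,T+\tau_T]$ recurs at arbitrarily late times. Therefore

$$|\hat\theta_T(T+\tau_T)-\theta|\le\limsup_{t\to\infty}|\hat\theta_T(t)-\theta|,$$

and $\hat\theta^\circ$ is generically unbiased. Applying Lemma 4 to it, as above, gives a uniformly stationary $(\varphi,w)$ and a sequence $T_l\to\infty$ with

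$$\hat\theta_{T_l}(T_l+\tau_{T_l})\to\theta+\lambda e_2.$$

Now concatenate the initial segments of this $(\varphi,w)$ of lengths $1,2,3,\dots$. By Lemma 2, the new pair is uniformly stationary and has the same spectrum. Each piece $[T_l,T_l+\tau_{T_l}]$ of the old record occurs in the new one infinitely often. Since the law has finite memory, $\mathcal E\ge\lambda$ on the new record.

In both cases S1, with $\sigma=1$, gives $\mathcal E\le\lambda c$ for the law (10) on the same signals. ∎
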